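\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The Value of Dimension in Online Correlation Change Detection with a Short Reference Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\it Abstract:}
Online detectors of correlation changes have been observed to speed up as the dimension $p$ grows, although they compare the stream with only $H$ reference samples. We determine how large this gain can be when false alarms must be controlled under every unchanged Gaussian law. Up to constants, we find the largest log false alarm time compatible with detection within $n$ samples, for all $p,H,n$ and every change with a bounded number of outlying generalized eigenvalues. The main tool is a Student-type tail bound for Gram matrices that holds for every covariance matrix. The answer is asymmetric. To keep up with CUSUM when a common factor appears, order $n+\sqrt{np}$ reference samples are necessary and sufficient. When it disappears, the order is $n+p$. For fixed $H$ and $n$, the best false alarm time for such dense changes is polynomial in $p$, and we find the exact exponents. For the onset of equicorrelation the exponent is $H(H+2n+3)/4$, while no procedure that reduces the reference data to their sample correlation matrix can exceed $H/2$.
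\end{abstract}

\section{Introduction}

Sequential change detection trades detection delay against false alarms. When both distributions are known, the optimal delay at false alarm time $\gamma$ is asymptotically $\log\gamma$ divided by a Kullback--Leibler divergence \citep{lorden}. A dense change in the correlations of $p$ variables can have divergence of order $p$. A fixed delay is then compatible with a false alarm time that is exponential in the dimension.

In applications the pre-change matrix is known only through a reference sample. \citet{gao} compare the sample correlation matrix of such a sample with that of a sliding window. In simulations with about $100$ reference observations and $p$ up to $300$, their delays decrease with $p$ and approach those of CUSUM. This raises a question: how far can dimension help when the reference sample stays short? The obstacle is that $p$ coordinates provide $p$ pieces of evidence only if they are not too dependent, and a short sample can certify this only with limited confidence.

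Earlier work studies other regimes. \citet{lili} and \citet{bao} calibrate high-dimensional covariance monitors by limit theorems. \citet{moen} obtains nearly minimax delays for operator norm changes at a fixed false alarm probability. On a fixed finite alphabet, the optimal error exponent with a finite training sequence is due to \citet{gutman}. With fixed sample sizes and growing dimension \citep{hall}, \citet{ray} monitor marginal distributions under mixing conditions across coordinates.

Two lines of work are closer to ours. \citet{efron} observed that unknown dependence among coordinates leaks into tests about the samples, and \citet{hoff} proved that all linearly invariant tests are trivial when the sample size is at most $p$. For testing means with a fixed number $N$ of samples, \citet{junli} obtained a Student limit with $N(N-1)/2-1$ degrees of freedom, assuming $\tr\Sigma^4=o((\tr\Sigma^2)^2)$. The idea that a Gram matrix supplies quadratically many degrees of freedom is already there. We need a nonasymptotic far-tail bound with no condition on $\Sigma$, and it turns out that the number of usable degrees of freedom then depends on the direction of the change.

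We make three contributions. First, we prove such a tail bound (Theorem~\ref{thm:tail}). Second, we find the order of the optimal log false alarm time for each change (Theorem~\ref{thm:order}), and attain it without knowing either matrix when factors appear (Proposition~\ref{prop:adapt}). Third, we find exact exponents for fixed sample sizes (Theorem~\ref{thm:exact}). We know of no earlier matching bounds for these problems.

Section~\ref{sec:setup} gives the model, Section~\ref{sec:proc} the procedure and Section~\ref{sec:theory} the main results. Section~\ref{sec:ex} applies them to the dense settings of \citet{gao}, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material.

\paragraph{Notation.} The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The $j$th largest eigenvalue of $G$ is $\lambda_j(G)$. Positive constants $c,C$ may change from line to line. They are absolute unless a dependence is stated.

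\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

We observe a reference sample $x_{1-H},\dots,x_0$ and a stream $x_1,x_2,\dots$ of independent centered Gaussian vectors in $\mathbb R^p$. Under $\PP_\Sigma$ all have covariance $\Sigma\succ0$. Under $\PP_\nu$ the covariance is $\Sigma_0\succ0$ before time $\nu$ and $\Sigma_1\succ0$ from then on. A pure correlation change is the case of equal diagonals.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Put $v_i=\min(\lambda_i,1/\lambda_i)$ and $\eps_i=1-v_i$. The indices with $\lambda_i>1$ form the \emph{side} $+$, and those with $\lambda_i<1$ the side $-$. For each side define
\[
\Delta_\pm=\sum_i\eps_i^2,\qquad M_\pm=\max_i\eps_i^2/v_i,\qquad J_\pm=\sum_i\eps_i^2/v_i,
\]
with value $0$ if the side is empty.

Let $N=H+n$. Let $X=(X_0,X_1)$ be the $p\times N$ matrix formed by the reference sample and a window of $n$ observations, and let $\QQ$ be its law when the whole window is post-change. Invertible linear maps of $\mathbb R^p$ preserve the family $\{\PP_\Sigma\}$. We may therefore use \emph{canonical coordinates}, in which the rows $y_i$ of $X$ are independent under $\QQ$ with
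\begin{equation}\label{eq:canon}
y_i\sim\cN(0,\ \Pi+v_i\Pi'),\qquad \Pi'=I-\Pi .
\end{equation}
Here $\Pi$ is the coordinate projection onto the \emph{high block} of columns, which is the window on side $+$ and the reference on side $-$. We write $m$ for the size of the high block and $\ell=N-m$ for the size of the \emph{low block}.

\begin{remark}[Unknown means]
Orthonormal contrasts turn $k+1$ observations with a common unknown mean into $k$ centered ones. Our procedures thus handle unknown means with one extra observation in each block.
\end{remark}

\subsection{Performance Measures}

Let $\Gamma(H,n)$ be the supremum of those $\gamma$ for which some stopping time $T$, possibly randomized, satisfies
\begin{align}
\PP_\Sigma(T\le t)&\le t/\gamma&&\text{for all }t\ge1\text{ and all }\Sigma\succ0,\label{eq:fa}\\
\PP_\nu(T<\nu+n)&\ge0.9&&\text{for all }\nu\ge1.\label{eq:det}
\end{align}
Like CUSUM, the rule may be tuned to $(\Sigma_0,\Sigma_1)$, so upper bounds on $\Gamma$ apply to every procedure. Unlike CUSUM, it must control false alarms whatever the true covariance is.

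Condition \eqref{eq:fa}, in the spirit of \citet{lai}, implies an average run length of at least $\gamma/2$. A run length constraint alone would be vacuous here: one could stop at once with probability $0.9$ and otherwise never stop.

Let $\alpha(H,n)$ be the infimum of $\sup_\Sigma\PP_\Sigma(\text{reject})$ over tests based on $X$ with power at least $0.9$ under $\QQ$.

\begin{lemma}\label{lem:reduce}
With $w=\lceil n/2\rceil$, we have $\max\{1/\alpha(H,n),\,w/\alpha(H,w)\}\le\Gamma(H,n)\le n/\alpha(H,n)$.
\end{lemma}

The rules behind the lower bounds do not rely on false alarms to satisfy \eqref{eq:det}. With probability at least $0.9$ they signal on a window inside $[\nu,\nu+n-1]$.

\section{Online Detection Procedure}\label{sec:proc}

\subsection{The Gram Ratio Statistic}

Fix a $p\times p$ weight matrix $W\succeq0$ and a choice of high block. For the $N\times N$ Gram matrix $G=X^\top WX$, put
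\[
a=\frac{\tr(\Pi'G)}{\ell},\qquad g=\frac{\tr(\Pi G)}{m}-a,\qquad E=G-aI-g\Pi,\qquad S=\frac{g}{\|E\|}.
\]
The procedure stops at the first window with $S>u$, meaning $g>u\|E\|$. The numerator compares squared lengths in the two blocks. A small denominator is evidence that many effectively independent coordinates contributed to this comparison.

For a given change we pick one side. In canonical coordinates, $W$ is diagonal with entries $\eps_i$ on that side and $0$ elsewhere. Then \eqref{eq:canon} gives
\begin{equation}\label{eq:mean}
G=\sum_i\eps_iy_iy_i^\top,\qquad \EE_\QQ G=\Big(\sum_i\eps_iv_i\Big)I+\Delta\Pi .
\end{equation}
Weak changes, and changes dominated by one eigenvalue, are handled by two simpler tests given in Section~\ref{pf:order}.

\subsection{Unknown Factor Loadings}\label{sec:net}

Suppose that $k<n$ factors with unknown loadings appear. They can be removed by discarding $k$ time directions of the window. Take a $1/p$-net of the unit sphere of $\mathbb R^n$ with at most $(3p)^n$ points. For each $k$-tuple of net points, fix an $n\times(n-k)$ matrix $V$ with orthonormal columns orthogonal to the tuple. Compute $S$ from $(X_0,X_1V)$, with $W=I$ and the reference as high block. Stop when $S>u$ for some $V$.

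\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Uniform tail bound]\label{thm:tail}
There are absolute constants $c,u_0>0$ such that, for all $p,m,\ell\ge1$, all $\Sigma\succ0$ and $W\succeq0$, and all $u\ge u_0$,
\[
\PP_\Sigma(S>u)\le3\,(1+\ell u^2/N)^{-cmN}.
\]
\end{theorem}

This is a Student-type tail with order $mN$ degrees of freedom. For a window of one observation, that number is of order $H^2$ if the reference is the high block and of order $H$ if the window is. The next theorem shows that no procedure does better. Define
\begin{align*}
f(m,\ell;\Delta,M)&=mN\log\Big(1+\frac{\ell\Delta}{N^2}\Big)+\ell\log\Big(1+\frac{mM}{N}\Big),\\
\cI(H,n)&=f(n,H;\Delta_+,M_+)+f(H,n;\Delta_-,M_-).
\end{align*}

\begin{theorem}[Optimal order]\label{thm:order}
For all $p,H,n,\Sigma_0,\Sigma_1$,
\[
\log\big(\Gamma(H,n)/n\big)\ge c\,\cI(H,n)-C .
\]
If $\kappa\ge2$ and at most $\kappa$ of the $\lambda_i$ lie outside $[1/\kappa,\kappa]$, then
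\[
\log\big(\Gamma(H,n)/n\big)\le C_\kappa\,\cI(H,n)+1,
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

For fixed sample sizes the constants can be identified. Put
\[
d_+=nH+\tfrac12n(n+1),\qquad d_-=nH+\tfrac12H(H+1).
\]

\begin{theorem}[Exact exponents]\label{thm:exact}
Fix $H$ and $n$. For every $p,\Sigma_0,\Sigma_1$,
\begin{equation}\label{eq:ceiling}
\Gamma(H,n)\le C_{H,n}\,(1+J_+)^{d_+/2}(1+J_-)^{d_-/2}.
\end{equation}
Let $p\to\infty$ with $J_++J_-=O(p)$, and let $c>0$ be fixed. Then $\log\Gamma(H,n)/\log p$ converges to
\begin{itemize}
\item[(a)] $(d_++d_-)/2$, if $\Delta_+\ge cp$ and $\Delta_-\ge cp$;
\item[(b)] $(d_-+H)/2$, if $\Delta_-\ge cp$ and side $+$ is a single index with $1/v_i\ge cp$;
\item[(c)] $(d_++n)/2$, if $\Delta_+\ge cp$ and side $-$ is a single index with $1/v_i\ge cp$.
\end{itemize}
\end{theorem}

The proof explains these numbers. An unchanged factor model imitates side $\pm$ of the change when its factor scores happen to satisfy $d_\pm$ equations to accuracy $p^{-1/2}$.

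When factors appear, tuning to the two matrices is unnecessary.

\begin{proposition}[Both matrices unknown]\label{prop:adapt}
Fix $k,\kappa\ge1$, and let constants depend on them. Consider all pairs with $\tr\Sigma_0=\tr\Sigma_1$ and $\Sigma_1=\Psi+LL^\top$, where $\Psi\succ0$, $\|\Sigma_0\|,\|\Psi\|\le\kappa$, $L\in\mathbb R^{p\times k}$ and $\|L\|_F^2\ge p/\kappa$. Suppose that $n>k$, $p\ge CN$ and $H\ge C\log N$. Then the rule of Section~\ref{sec:net} with $u=c\sqrt{p/N}$ satisfies \eqref{eq:det} for every such pair, and satisfies \eqref{eq:fa} with $\log\gamma\ge c'HN\log(1+np/N^2)$.
\end{proposition}

\section{Examples}\label{sec:ex}

Fix $r\in(0,1)$ and let $R=(1-r)I+r\mathbf1\mathbf1^\top$ with $p\ge2$. The change $I\to R$ is Case 1 of \citet{gao}. It satisfies the condition of Theorem~\ref{thm:order} with $\kappa$ depending only on $r$, and so does $R\to I$. If \eqref{eq:fa} were required only at $\Sigma=\Sigma_0$, as it is for CUSUM, the best value of $\log(\gamma/n)$ would be of order $np$ in both directions.

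\begin{corollary}[Reference size needed to match CUSUM]\label{cor:equi}
With constants depending only on $r$,
\[
\cI\asymp HN\log\Big(1+\frac{np}{N^2}\Big)\ \text{ for }I\to R,\qquad
\cI\asymp nN\log\Big(1+\frac{Hp}{N^2}\Big)\ \text{ for }R\to I .
\]
Thus $\cI\asymp np$ holds for $I\to R$ if and only if $H\gtrsim n+\sqrt{np}$. It holds for $R\to I$ if and only if $H\gtrsim n+p$.
\end{corollary}

In terms of $\log\gamma\asymp np$, the onset of correlation can be detected within a constant factor of the CUSUM delay from order $n+\sqrt{\log\gamma}$ reference samples. For $n\le H$, added coordinates bring their full value up to $p\approx H^2/n$, and only a logarithmic gain afterwards. For a loss of correlation the turning point is $p\approx H$.

Cases 1 and 2 of \citet{gao} fall under Theorem~\ref{thm:exact}(b), with exponent $H(H+2n+3)/4$. Their Case 4 falls under part (a). Their statistics, including the SMOTE and knockoff versions, use the reference only through its sample correlation matrix. This restriction has a price.

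\begin{proposition}[Cost of standardizing the reference]\label{prop:std}
Suppose that $T$ is unchanged when the reference sample is multiplied by a positive constant. If $T$ satisfies \eqref{eq:fa}, and satisfies \eqref{eq:det} for $I\to R$, then
\[
\gamma\le\frac{n}{0.9}\Big(1+\frac{rp}{1-r}\Big)^{H/2}.
\]
\end{proposition}

Such rules have exponent at most $H/2$, and they need $H\gtrsim np/\log p$ to match CUSUM. They discard the fact that a pure correlation change preserves the variances. This does not conflict with the simulations of \citet{gao}, whose thresholds are tuned to the simulated pre-change law.

\section{Discussions and Conclusion}\label{sec:disc}

Dimension can make up for a short reference sample, to an extent that depends on the direction of the change. Our results concern orders and exponents. The constants are not optimized, so Theorem~\ref{thm:tail} does not yet give practical thresholds, and the search in Section~\ref{sec:net} is exponential in $kn$. The proofs use Gaussianity and allow arbitrary variances under the null. Non-Gaussian data, and a matching upper bound with many outlying eigenvalues, are not treated.

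\newpage
\appendix
\section*{Supplementary Material}

\section{Auxiliary Facts}

\paragraph{(F1) Quadratic forms.} For independent standard normal $\xi_j$, let $Q=\sum_j w_j(\xi_j^2-1)$. Bernstein's inequality \citep{vershynin} gives
\[
\PP(|Q|\ge y)\le2\exp\{-c\min(y^2/|w|^2,\ y/\max_j|w_j|)\}.
\]
Its proof uses only the moment generating function of $Q$. If all $w_j\ge0$, then also $\PP(Q\le-y)\le e^{-y^2/(4|w|^2)}$ \citep[Lemma~1]{lm}.

Suppose that $G$ is a random symmetric $N\times N$ matrix and that, for each unit vector $x$, $x^\top(G-\EE G)x$ has the law of such a $Q$ with $|w|^2\le V$ and $\max|w_j|\le1$. A union bound over a $1/4$-net of the sphere gives, with probability at least $0.99$,
\begin{equation}\label{eq:conc}
\|G-\EE G\|\le C(\sqrt{NV}+N).
\end{equation}
This applies to \eqref{eq:mean} with $V=\Delta$.

\paragraph{(F2) Divergence.} If $\Psi'\succeq\theta\Psi\succ0$, then
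\[
\KL(\cN(0,\Psi)\,\|\,\cN(0,\Psi'))\le(2\theta)^{-1}\|\Psi^{-1/2}(\Psi'-\Psi)\Psi^{-1/2}\|_F^2,
\]
because $1/s-1+\log s\le(s-1)^2/s$.

\paragraph{(F3) One row.} For $x\ge1$ put $j(x)=\frac N2\log\frac{\ell+mx}N-\frac m2\log x$. Chernoff's bound and a direct minimization give, for independent chi-squared variables,
\[
\PP(\chi^2_m/m\ge x\chi_\ell^2/\ell)\le e^{-j(x)},\qquad
\min_\sigma\KL(\cN(0,\Pi+v\Pi')\,\|\,\cN(0,\sigma^2I))=j(1/v).
\]
With $\theta=m/N$ we have $j'(x)=\frac\ell2(1-\frac1x)\frac{\theta}{1+\theta(x-1)}$. Hence $j(x)\le\frac\ell2\log(1+\theta x)$. Integrating over $[3/2,x]$ gives $j(x)\ge c\ell\log(1+\theta x)$ for $x\ge2$.

\paragraph{(F4) Rotations.} As in rotation tests \citep{langsrud}, we use invariance in the time direction. Suppose that $\|G-aI-g\Pi\|\le g/u$ with $g>0$ and $u\ge4$. By Weyl's inequality, $\lambda_m(G)\ge a+g-g/u$ and $\lambda_{m+1}(G)\le a+g/u$. Let $U$ contain the top $m$ eigenvectors. Since $\|\Pi'(G-aI)U\|\le g/u$, we get $\|\Pi'U\|\le2/u$.

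On the other hand, if $U$ is an orthonormal basis of a uniformly distributed $m$-dimensional subspace and $\delta\le1$, then
\begin{equation}\label{eq:rot}
\PP(\|\Pi'U\|\le\delta)\le2^{mN/2}\delta^{m\ell}.
\end{equation}
To see this, realize the subspace as the range of a standard Gaussian $N\times m$ matrix $\Xi$. The event implies $\|\Pi\Xi\|_F^2-(\delta^{-2}-1)\|\Pi'\Xi\|_F^2\ge0$. Now apply Chernoff's bound with parameter $1/4$.

\paragraph{(F5) Gaussian matrices.} A standard Gaussian $k\times q$ matrix has expected norm at most $\sqrt k+\sqrt q$ \citep{vershynin}. For $k\ge q$ its QR factors $U,B$ are independent. The triangular factor has independent entries, with $B_{ii}\sim\chi_{k-i+1}$ and $B_{ij}\sim\cN(0,1)$ for $i<j$ \citep{muirhead}.

\paragraph{Weighted Wishart matrices.} Under $\PP_\Sigma$ we have $G=Z^\top AZ$, where $Z$ is standard Gaussian and $A=\Sigma^{1/2}W\Sigma^{1/2}\succeq0$. We call such a matrix \emph{weighted Wishart}. Its law is invariant under orthogonal conjugation. Taking $A=\diag(\mu_j)$ with $\mu_1\ge\mu_2\ge\cdots$, padded with zeros if needed, we have $G=\sum_j\mu_jz_jz_j^\top$. For an integer $K$ define
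\begin{equation}\label{eq:split}
G_2=\sum_{j>K}\mu_jz_jz_j^\top,\qquad\bar\mu=\sum_{j>K}\mu_j,\qquad\tau^2=\sum_j\min(\mu_j,\mu_K)^2 .
\end{equation}
If $\tau>0$, the weights $\omega_j=\min(\mu_j,\mu_K)^2/\tau^2$ sum to $1$ and are at most $1/K$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reduce}}

If $T$ satisfies \eqref{eq:fa} and \eqref{eq:det}, the test $\{T\le n\}$ has power at least $0.9$ and size at most $n/\gamma$. Conversely, apply a test of size $\alpha$ to the reference and each window of length $n$. A union bound gives \eqref{eq:fa} with $\gamma=1/\alpha$. Consecutive disjoint windows of length $w$ give $\gamma=w/\alpha$, and any $n$ consecutive times contain one of them.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tail}}

Suppose first that $m\le16\ell$. Given $\lambda_m(G)>\lambda_{m+1}(G)$, the top eigenspace is uniform. By (F4), $\PP(S>u)\le2^{mN/2}(2/u)^{m\ell}$. Since $\ell\ge N/17$, this is at most $u^{-mN/20}$ for large $u$, which suffices.

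Now let $m>16\ell$. Put $q=2\lfloor m/16\rfloor\ge N/32$ and use \eqref{eq:split} with $K=4q\le m/2$. On $\{S>u\}$ we have $\lambda_m(G)\ge a+3g/4>0$. If $\tau=0$, then $G$ has rank less than $m$ and the event is empty. We may therefore rescale so that $\tau=1$. For every $h>0$,
\begin{equation}\label{eq:three}
\{S>u\}\subset\{a\le\bar\mu-h/4\}\cup\{\|G_2-\bar\mu I\|_*\ge Nh/8\}\cup\{\|E\|\le h/u\}.
\end{equation}
Indeed, if $g\le h$ the third event occurs. If $g>h$ and the first event fails, then $\lambda_{m-K}(G_2)\ge\lambda_m(G)>\bar\mu+h/2$, because $G-G_2$ has rank at most $K$. As $m-K\ge N/4$, the second event occurs.

\emph{First event.} We have $\ell a\ge\tr(\Pi'G_2)$. The lower tail bound in (F1) gives probability at most $e^{-\ell h^2/64}$.

\emph{Second event.} The operator norm unit ball of symmetric matrices has a $1/2$-net with at most $5^{N^2}$ points. The nuclear norm is at most twice the maximum of $\tr(P(G_2-\bar\mu I))$ over $P$ in this net. Each such trace is a form as in (F1), with $|w|^2\le N$ and $\max|w_j|\le K^{-1/2}$. For $h\ge C_1\sqrt N$ the probability is therefore at most $e^{-cN^{3/2}h}$.

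\emph{Third event.} Let $Y,Y'$ be disjoint sets of $q$ columns of $Z$. Then $Y'^\top AY$ is a submatrix of $E$. Given $Y$, its rows are independent $\cN(0,Y^\top A^2Y)$. Since $A^2\succeq\diag(\omega)$, its density is bounded by
\[
(2\pi)^{-q^2/2}\,\EE\det\big(Y^\top\diag(\omega)Y\big)^{-q/2}.
\]
This expression is convex in $\omega$. Moreover, $\omega$ is a convex combination of uniform distributions on $K$-element sets. By (F5), the expectation is at most
\[
\prod_{i=0}^{q-1}K^{q/2}\,\EE(\chi^2_{K-i})^{-q/2}\le\prod_{i=0}^{q-1}\Big(\frac K{K-i-q}\Big)^{q/2}\le2^{q^2/2}.
\]
Thus the density is at most $1$. The third event confines the submatrix to a Euclidean ball of radius $\sqrt q\,h/u$ in $\mathbb R^{q^2}$. Its probability is at most the volume of that ball, which is at most $(C_2h/(u\sqrt N))^{q^2}$.

Put $x=u\sqrt{\ell/N}\le u$ and $h=u\sqrt N/(eC_2\sqrt{1+x})$. Then $h\ge c\sqrt{uN}\ge C_1\sqrt N$ for $u\ge u_0$. The three bounds become
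\[
e^{-cN^2x^2/(1+x)},\qquad e^{-cN^2\sqrt u},\qquad(e\sqrt{1+x})^{-q^2}.
\]
Each is at most $(1+x^2)^{-c'N^2}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:order}}\label{pf:order}

\paragraph{Lower bound.} We have $\cI(H,\lceil n/2\rceil)\ge c\,\cI(H,n)$. By Lemma~\ref{lem:reduce}, it suffices to show $\alpha(H,n)\le Ce^{-cx}$ for each of the four summands $x$ of $\cI$. Fix a side and let $G$ be as in \eqref{eq:mean}.

\emph{First summand, $\Delta\ge C_3N$.} Both $|g-\Delta|$ and $\|E\|$ are at most $2\|G-\EE_\QQ G\|$. For large $C_3$, \eqref{eq:conc} gives $S>u:=c\sqrt{\Delta/N}\ge u_0$ with $\QQ$-probability at least $0.99$. Theorem~\ref{thm:tail} bounds the size as required.

\emph{First summand, $\Delta<C_3N$.} Put $m_0=\min(m,\ell)$. The summand is at most $m_0\Delta$, so we may assume $m_0\Delta\ge1600$. Let $G^\circ=G-(\tr G/N)I$. Reject when
\[
g\ge\Delta/2,\qquad\|G^\circ\|_F\le CN\sqrt\Delta,\qquad\|G^\circ\|\le CN .
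\]
Under $\QQ$, $\mathrm{Var}(g)\le4\Delta/m_0$ and $\EE\|G-\EE G\|_F^2\le2N^2\Delta$. Together with \eqref{eq:mean} and \eqref{eq:conc}, this gives power at least $0.9$ for large $C$.

Under $\PP_\Sigma$, conjugate $G$ by an independent Haar orthogonal matrix, and condition on an original $G$ satisfying the two norm bounds. Then $m\ell g=\pm N\tr(U^\top G^\circ U)$ for a uniform $N\times m_0$ orthonormal frame $U$. Realize $U$ as the polar factor of a standard Gaussian matrix $\Xi$, so that $\EE[\Xi\Xi^\top\mid U]=NUU^\top$. By Jensen's inequality, the moment generating function of $N\tr(U^\top G^\circ U)$ is at most that of $\tr(\Xi^\top G^\circ\Xi)$. The latter is a form as in (F1), with $|w|^2\le Cm_0N^2\Delta$ and $\max|w_j|\le CN$. Rejection requires $m\ell g\ge m_0N\Delta/4$, so the size is at most $2e^{-cm_0\Delta}$.

\emph{Second summand.} Take the row with the smallest $v_i=v$, so that $M=(1-v)^2/v$. Fix $\eta\in(0,1)$ with $\PP(\chi_m^2/m\ge\eta\chi^2_\ell/\ell)\ge0.9$ for all $m,\ell$. If $\eta/v\ge2$, reject when the mean square of this row in the high block is at least $\eta/v$ times that in the low block. By (F3), the size is at most $e^{-j(\eta/v)}\le(1+mM/N)^{-c\ell}$. If $\eta/v<2$, then $M\le C\min(1,\Delta)$, and the second summand is at most a constant times the first.

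\paragraph{Upper bound.} Constants now depend on $\kappa$. For any mixture $\bar\PP$ of the laws $\PP_\Sigma$, data processing gives
\[
0.9\log(1/\alpha(H,n))\le\KL(\QQ\,\|\,\bar\PP)+\log2 .
\]
We draw $\Sigma$ block diagonal with independent blocks, so divergences add over groups of rows. Rows with $v_i=1$ cost nothing. Each of the at most $\kappa$ rows with $v_i<1/\kappa$ has $1/v_i\le4M$. By (F3) it costs at most $2\ell\log(1+mM/N)$.

It remains to treat the rows of one side with $v_i\ge1/\kappa$, at cost $CmN\log(1+\ell\Delta/N^2)$. If $\ell\Delta\le N^2$, give row $i$ variance $1$ when $m\ge\ell$, and variance $v_i$ otherwise. By (F2) the cost is at most $C\min(m,\ell)\Delta$, which suffices. Assume from now on that $\rho^2:=N^2/(\ell\Delta)<1$. We must achieve cost $CmN(1+\log(1/\rho))$.

\emph{The mixture.} Choose an integer $k$, a number $s>0$ and $\beta\in[0,1/(2\kappa)]$. Let $L$ have $k$ columns and independent entries $L_{ij}\sim\cN(0,\eps_i)$, and put
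\[
\Sigma=\diag(v_i-\beta\eps_i)+sLL^\top .
\]
The data can be written as $\diag(v_i-\beta\eps_i)^{1/2}Z+\sqrt sL\Phi^\top$, where $\Phi$ is a standard Gaussian $N\times k$ matrix of factor scores. Condition on $\Phi$ and integrate out $L$. The resulting law $\PP^\Phi$ has independent centered Gaussian rows with covariances
\begin{equation}\label{eq:dual}
(v_i-\beta\eps_i)I+s\eps_i\Phi\Phi^\top=(\Pi+v_i\Pi')+\eps_iD_\Phi,\qquad D_\Phi=s\Phi\Phi^\top-\beta I-\Pi .
\end{equation}
For any event $\cB$ determined by $\Phi$, we have $\bar\PP\ge\PP(\cB)\,\EE[\PP^\Phi\mid\cB]$. Convexity and (F2) give
\begin{equation}\label{eq:cost}
\KL(\QQ\,\|\,\bar\PP)\le\log\frac1{\PP(\cB)}+\kappa^3\Delta\sup_{\cB}\|D_\Phi\|_F^2 .
\end{equation}

\emph{Case $m\le\ell$.} Take $k=m$, $s=1/N$ and $\beta=0$. Write $\Pi=U_0U_0^\top$ with $U_0$ of size $N\times m$, and let $\cB=\{\|\Phi-\sqrt NU_0\|\le4\rho\sqrt N\}$. On $\cB$ we have $\|D_\Phi\|_F\le24\rho\sqrt m$, so the last term of \eqref{eq:cost} is at most $CmN$.

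By (F5), the centered operator norm ball of radius $4\sqrt N$ has Gaussian measure at least $1/2$, hence volume at least $(2\pi)^{mN/2}/2$. Also $\|\Phi\|_F^2\le25mN$ on $\cB$. Therefore $\PP(\cB)\ge(c\rho)^{mN}$, as needed.

\emph{Case $m>\ell$.} Take $k=\lceil2N^2/\ell\rceil$, $\beta=1/(2\kappa)$ and $s=(1+\beta)/k$. By (F5), $\Phi\Phi^\top=B^\top B$ with $B$ triangular. Put $B_0=\sqrt k\,(\Pi+\sqrt{\beta/(1+\beta)}\,\Pi')$, so that $D_\Phi=s(B^\top B-B_0^2)$. Let $\cB$ be the event that the off-diagonal part of $B$ has norm at most $4\rho\sqrt N$ and that $0\le(B-B_0)_{ii}\le\rho$ for all $i$. On $\cB$ we have $\|D_\Phi\|_F\le C\rho N/\sqrt k$, so the last term of \eqref{eq:cost} is at most $CN^2$.

By (F5) and Jensen's inequality, the off-diagonal part has expected norm at most $2\sqrt N$. Scaling by $\rho$ shows that its condition has probability at least $\rho^{N^2}/2$.

The entry $B_{ii}$ is $\chi_q$ with $q=k-i+1\ge k/2$. At $\sqrt q$, its log density is at least $-C$ by Stirling's formula and has derivative $-1/\sqrt q$. The second derivative is bounded on $[c\sqrt q,\infty)$. The density at any relevant point $y$ is thus at least $\exp\{-C(1+(y-\sqrt q)^2)\}$. We have $(y-\sqrt q)^2\le CN$ in the high block and $(y-\sqrt q)^2\le Ck$ in the low block. Since $\ell k\le3N^2$, the diagonal conditions have probability at least $\rho^Ne^{-CN^2}$.

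Hence \eqref{eq:cost} is at most $CN^2(1+\log(1/\rho))$. As $N\le2m$, Lemma~\ref{lem:reduce} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}

Constants now depend on $N$ and on those in the hypotheses. By Lemma~\ref{lem:reduce} it suffices to estimate $\alpha=\alpha(H,n)$. Exchanging the two blocks turns (c) into (b). Write $d=m\ell+m(m+1)/2$.

\paragraph{Upper bounds on $\Gamma$.} Apply \eqref{eq:dual} to all rows of one side, with $k=m$, $s=1$ and $\beta=0$. Let $\Phi_1,\Phi_0$ be the rows of $\Phi$ in the high and low blocks, and let
\[
\cB=\{\|\Phi_1\Phi_1^\top-I\|\le\delta,\ \|\Phi_0\|\le\delta\}.
\]
The Wishart density is positive near $I$, so $\PP(\cB)\ge c\delta^d$. On $\cB$, the squared norm in (F2) for row $i$ is at most $C(\delta^2\eps_i^2/v_i+\delta^4\eps_i^2/v_i^2)$. Since $1/v_i\le2+J$, these terms sum to at most $C(\delta^2J+\delta^4J(2+J))$.

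Take $\delta^2=c/(1+J)$ with $c$ small. Then (F2) applies with $\theta=1/2$, and Pinsker's inequality puts $\PP^\Phi$ within $0.1$ of $\QQ$ in total variation on these rows. Using both sides gives $\alpha\ge0.7\,\PP(\cB_+)\PP(\cB_-)$. This proves \eqref{eq:ceiling} and the upper bound in (a).

In (b), give the single row of side $+$ variance $1$ instead. Its null density is at least $v_i^{H/2}$ times its density under $\QQ$. Hence $\alpha\ge cp^{-H/2}p^{-d_-/2}$.

\medskip
The lower bounds use the following dichotomy. We allow $m=N$, use \eqref{eq:split} with $K=N(N+1)+1$, and put $\eta=1/30$ and $\Lambda=\log(1/\delta)$. An event is \emph{negligible} if its probability is at most $Ce^{-c\Lambda^2}$, which is eventually smaller than any power of $\delta$.

\begin{lemma}\label{lem:dich}
For $\delta<\delta_0(N)$, every weighted Wishart matrix $G$ and every $b\in\mathbb R$ satisfy at least one of the following:
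\begin{itemize}
\item[(i)] $\PP(\|\Pi(G-bI)\|\le\delta)\le C(\delta\Lambda^3)^d$;
\item[(ii)] $\tau\le\Lambda^{-3}$ and $b\le\bar\mu+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\tau>\Lambda^{-3}$. For symmetric $\Theta$,
\[
|\EE e^{\mathrm i\tr(\Theta G)}|=\prod_j\det(I+4\mu_j^2\Theta^2)^{-1/4}\le\prod_j(1+4\tau^2\omega_j\|\Theta\|_F^2)^{-1/4}\le\Big(1+\frac{4\tau^2\|\Theta\|_F^2}K\Big)^{-K/4}.
\]
The last step uses concavity of the logarithm and $\omega_j\le1/K$. Since $K>2d$, Fourier inversion shows that the $d$ distinct entries of $G$ meeting the high block have joint density at most $C\tau^{-d}$. This gives (i).

Suppose next that $\tau\le\Lambda^{-3}$ and $b':=b-\bar\mu>\eta$. Let $Y,Y'$ be the high and low columns of the first $K$ rows of $Z$, and let $A_1=\diag(\mu_1,\dots,\mu_K)$. By (F1), outside a negligible event, $\|G_2-\bar\mu I\|\le\eta/4$ and $\|Y\|\le\Lambda$. Condition on such a $G_2$. The event in (i) then confines each of $Y^\top A_1Y$ and $Y'^\top A_1Y$ to a fixed ball of radius $\delta$. All symmetric matrices in the first ball have spectrum in $[b'/2,3b'/2]$.

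Given $Y$ satisfying the first constraint, every unit vector $x$ has
\[
|A_1Yx|\ge x^\top Y^\top A_1Yx/|Yx|\ge\eta/(2\Lambda).
\]
The rows of $Y'^\top A_1Y$ are independent $\cN(0,Y^\top A_1^2Y)$, so the second constraint has conditional probability at most $C(\delta\Lambda)^{m\ell}$.

For the first constraint, write $Y=UB$ as in (F5) and condition on $U$. Suppose that two values $B,B'$ of norm at most $\Lambda$ satisfy it. Then $U^\top A_1U=F^\top F$ with $F$ upper triangular and with positive diagonal. The matrices $FB$ and $FB'$ are the Cholesky factors of two matrices in the ball. The Cholesky map is Lipschitz on matrices with spectrum in $[1/2,3/2]$, so
\[
\|B^{-1}B'-I\|=\|(FB)^{-1}FB'-I\|\le C\delta/b'.
\]
Hence $\|B-B'\|\le C\delta\Lambda$. Since $B$ has a bounded density, the first constraint has probability at most $C(\delta\Lambda)^{m(m+1)/2}$. Multiplying the two bounds gives (i).
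\end{proof}

\paragraph{Lower bound in (a).} Let $G_\pm$ be the matrices \eqref{eq:mean} divided by $\Delta_\pm$. Then $\EE_\QQ G_\pm=a_\pm I+\Pi_\pm$, where $\Pi_++\Pi_-=I$. Reject when $\|G_\pm-\EE_\QQ G_\pm\|\le\delta:=Cp^{-1/2}$ for both signs. By \eqref{eq:conc} the power is at least $0.98$.

Under $\PP_\Sigma$ we have $G_\pm=Z^\top A_\pm Z$ with a common $Z$. Put $A=A_++A_-$, $G=G_++G_-$ and $b=a_++a_-+1$. Rejection implies the event
\[
\mathcal E=\{\|G-bI\|\le2\delta,\ \ \lambda_n(G_+)-\lambda_{n+1}(G_+)\ge1/2\}.
\]
This event is invariant under $Z\mapsto ZO$ for orthogonal $O$. Given $\mathcal E$, the top $n$-dimensional eigenspace of $G_+$ is therefore uniform, and (F4) bounds the size by $C\delta^{nH}\PP(\mathcal E)$. Apply Lemma~\ref{lem:dich} to $G$ with $m=N$ and radius $2\delta$. In case (i) the size is at most $\delta^{nH+N(N+1)/2-o(1)}$, and $nH+N(N+1)/2=d_++d_-$.

In case (ii) we show that $\mathcal E$ is negligible. Let $P$ project onto the complement of the top $K$ eigenvectors of $A$, and put $Z_2=PZ$ and $Z_1=Z-Z_2$. Since $0\preceq PA_+P\preceq PAP$, both matrices have Frobenius norm at most $\tau$. Outside a negligible event, $Z_2^\top AZ_2$ and $Z_2^\top A_+Z_2$ are thus within $\eta$ of their means, which are multiples of $I$. On $\mathcal E$ we then have
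\[
\|Z_1^\top A_+Z_1\|\le\|Z_1^\top AZ_1\|\le b-\bar\mu+\eta+2\delta\le3\eta .
\]
Given $Z_1$ with this property, each entry of $Z_2^\top A_+Z_1$ is centered Gaussian. Its variance is $|PA_+z|^2\le\|PA_+P\|\,z^\top A_+z\le\tau$, where $z$ is a column of $Z_1$. So $\|Z_2^\top A_+Z_1\|\le\eta$ outside a negligible event. But then $G_+$ is within $6\eta$ of a multiple of $I$, which contradicts its eigenvalue gap of $1/2$.

All bounds are uniform in $\Sigma$, so $\alpha\le p^{-(d_++d_-)/2+o(1)}$.

\paragraph{Lower bound in (b).} Let $G=G_-$ and let $\Pi$ project onto the reference, so that $\EE_\QQ G=bI-\Pi'$ for some $b$. Let $y$ be the single row of side $+$. With $\delta=Cp^{-1/2}$, reject when
\[
\|G-bI+\Pi'\|\le\delta\quad\text{and}\quad|\Pi y|\le\delta|y| .
\]
By \eqref{eq:canon} and \eqref{eq:conc}, the power is at least $0.9$ for large $C$.

Under $\PP_\Sigma$ we have $G=Z^\top AZ$ and, after rescaling $y$, we have $y=Z^\top e$ for a fixed unit vector $e$. The second condition has probability at most $C\delta^H$. Condition on such a $y$, and choose a plane rotation $O$ with $\|O-I\|\le2\delta$ and $\Pi O^\top y=0$. Then
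\[
ZO=Z^\circ+e(O^\top y)^\top,
\]
where $Z^\circ$ has independent $\cN(0,I-ee^\top)$ columns. The shift affects only the window columns. On rejection, $\widetilde G=(ZO)^\top A(ZO)$ is within $5\delta$ of $bI-\Pi'$, so
\begin{equation}\label{eq:convex}
\|\Pi(\widetilde G-bI)\|\le5\delta,\qquad\widetilde G_{NN}\le b-1/2 .
\end{equation}
For fixed reference columns, \eqref{eq:convex} defines a closed symmetric convex set of window columns. By the inequality of \citet{anderson}, shifting a centered Gaussian vector cannot increase the probability of such a set. We may therefore replace $\widetilde G$ by the weighted Wishart matrix $Z^{\circ\top}AZ^\circ$.

Apply Lemma~\ref{lem:dich} to this matrix with $m=H$ and radius $5\delta$. In case (i), the event \eqref{eq:convex} has probability at most $\delta^{d_--o(1)}$. In case (ii), it forces $(G_2)_{NN}\le\bar\mu-1/4$, which is negligible by (F1). Hence $\alpha\le p^{-(d_-+H)/2+o(1)}$.\hfill$\square$

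\subsection{Proof of Proposition~\ref{prop:adapt}}

Under $\PP_\Sigma$, each matrix $(X_0,X_1V)$ has independent $\cN(0,\Sigma)$ columns. Also $n-k\ge n/(k+1)$. Theorem~\ref{thm:tail} and a union bound show that a given window signals with probability at most
\[
3(3p)^{kn}\exp\{-cHN\log(1+np/N^2)\}.
\]
By concavity, $N\log(1+np/N^2)\ge n\log(1+p/N)$. The prefactor is therefore absorbed when $H\ge C\log N$ and $p\ge CN$. This proves \eqref{eq:fa}.

Under $\QQ$, write $X_1=\Psi^{1/2}Z+L\Phi^\top$. Given $\Phi$, choose the tuple of net points nearest to the directions of its columns. Then $\|\Phi^\top V\|_F\le\|\Phi\|_F/p$. Since $\|L\|_F^2\le\tr\Sigma_0\le\kappa p$, we get $\|L\Phi^\top V\|\le C\sqrt{n/p}$ with probability at least $0.99$.

By \eqref{eq:conc}, with probability at least $0.99$ the Gram matrix of $(X_0,\Psi^{1/2}ZV)$ is within $C\sqrt{Np}$ of $(\tr\Psi)I+\|L\|_F^2\,\Pi$. In particular this data matrix has norm at most $C\sqrt p$. Adding $L\Phi^\top V$ then changes the Gram matrix by at most $C\sqrt n$. Hence $g\ge p/(2\kappa)$ and $\|E\|\le C\sqrt{Np}$, so $S>u$.\hfill$\square$

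\subsection{Proof of Corollary~\ref{cor:equi}}

For $I\to R$ we have $\Delta_-=(p-1)r^2$, $M_-=r^2/(1-r)$, $\Delta_+\le1$ and $M_+\le p$. The terms of $\cI$ containing $\Delta_+$ and $M_-$ are $O(nH/N)$. The term containing $M_+$ is at most $H\log(1+np/N)$. All three are $O(HN\log(1+np/N^2))$, which is the order of the remaining term. Exchanging $H$ and $n$ gives the formula for $R\to I$.

With $\varphi(x)=x^{-1}\log(1+x)$, the two expressions equal $np\,(H/N)\varphi(np/N^2)$ and $np\,(H/N)\varphi(Hp/N^2)$. Since $\varphi$ decreases from $1$ to $0$, the last two assertions follow.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:std}}

By invariance, $\PP_1(T\le n)$ is unchanged if the reference is drawn from $\cN(0,(1-r)I)$. Since $R\succeq(1-r)I$, this law has density at most $(1+rp/(1-r))^{1/2}$ with respect to $\cN(0,R)$. Therefore
\[
0.9\le\Big(1+\frac{rp}{1-r}\Big)^{H/2}\PP_R(T\le n)\le\Big(1+\frac{rp}{1-r}\Big)^{H/2}\frac n\gamma .
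\]
\hfill$\square$

\end{document}
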